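\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Bayesian Regret for Learning Rates in Markov Decision Processes with Countably Infinite State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled queueing systems are Markov decision processes (MDPs) with a countably infinite state space and an unbounded cost, and what is unknown about them is usually a finite list of rates. For such MDPs, Adler and Subramanian bounded the Bayesian regret of Thompson sampling by $\tilde O(\sqrt T)$. We show that the right order is polylogarithmic when the prior on the rates has a bounded density. If the cost grows with degree $r$, then Thompson sampling with a fresh sample at each visit to the empty state has Bayesian regret $O(\log^{r+3}T)$. No gap, margin or identifiability condition is imposed. The sampled policies may even destabilize the system, provided that one recovery policy is available. The exponent is exact: on one MDP with two actions and a scalar parameter, every algorithm has regret $\Omega(\log^{r+3}T)$. The proof replaces gaps by the total curvature of the optimal cost, measured separately at each frequency with which a rate can be observed. As an application, we obtain regret $O(\log^4T)$ against the exact optimal policy in subcritical single-hop networks with routing and scheduling.
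\end{abstract}

\section{Introduction}

Communication networks, computing clusters and service systems are commonly modeled as queues with unlimited buffers. Their control problems are Markov decision processes (MDPs) with infinitely many states and an unbounded holding cost. The operator typically knows the layout of the system but not its rates. Some rates are visible only under some decisions: the speed of a server is not learned unless jobs are sent to it. Adler and Subramanian \cite{AS} posed this learning problem in Bayesian form. They proved that a version of Thompson sampling has regret $\tilde O(\sqrt T)$ over $T$ steps, assuming that the optimal policy of each model stabilizes every other model.

Regret of order $\sqrt T$ is forced by priors that concentrate on models which are hard to tell apart. For multi-armed bandits with a smooth prior, Lai \cite{Lai} showed that the optimal Bayesian regret is of order $\log^2T$. We ask what replaces Lai's rate on a countable state space. The bandit argument bounds regret through the gaps between arms and integrates over the prior. Three things stand in its way here. First, there is no gap, since changing the action at a distant state changes the average cost by an exponentially small amount. Second, a few rates govern infinitely many states, so the prior need not break ties between actions. Third, the frequency with which a rate is observed depends on the policy and can be arbitrarily small.

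We use curvature in place of gaps. The optimal cost is a minimum of smooth functions of the parameter. A small estimation error is therefore expensive only where the optimal cost bends sharply. Policies that observe a rate with frequency at most $y$ have slope and curvature proportional to $y$ in that rate, so the total bending they can produce is also proportional to $y$. This cancels the factor $1/y$ in the time that such policies need to learn.

\textbf{Contributions:} We study MDPs whose transition probabilities are built from finitely many unknown rates, with a cost of polynomial degree $r$.
\begin{enumerate}
\item In Theorem~\ref{thm:main}, we show that Thompson sampling has Bayesian regret $O(\log^{r+3}T)$. Under the stability assumptions of \cite{AS}, the algorithm has no tuning parameters, and the benchmark can be the optimal or the best-in-class policy. The bound also holds if each optimal policy stabilizes only its own model and one recovery policy is known.
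\item In Corollary~\ref{cor:main}, we show that the learner need not know the prior. We also obtain a polylogarithmic frequentist bound for almost every parameter.
\item In Theorem~\ref{thm:lower}, we give a single MDP and prior on which every algorithm has regret $\Omega(\log^{r+3}T)$. Thompson sampling is thus optimal for the class up to a constant factor, and the optimal order is strictly larger than Lai's.
\end{enumerate}
Section~\ref{sec:queues} verifies the assumptions for networks with routing and scheduling. The bound of \cite{AS} allows arbitrary parameter sets and priors, and we do not improve it in that generality.

\textbf{Related Work:} Bayesian regret bounds for posterior sampling \cite{Thompson} in MDPs go back to \cite{ORV,OGNJ}. Recent work treats minimax optimality in episodic problems \cite{GH} and Gaussian process priors on unbounded state spaces \cite{FWPP}. These bounds are polynomial in $T$, as is the bound of \cite{AGR} for birth and death processes. For countable MDPs with a simulator, \cite{LC} gives minimax sample complexities.

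Logarithmic bounds have relied on gaps or on special structure. Gopalan and Mannor \cite{GM} prove instance-dependent logarithmic regret for Thompson sampling in finite parameterized MDPs. For bandits, \cite{AKKCS} gives finite-time versions of Lai's bound for an optimistic algorithm, and \cite{HB} analyzes Thompson sampling under a margin condition. In some queueing models, bounded regret is possible against a priority rule \cite{KAJS}. We know of no earlier published polylogarithmic Bayesian bound for a general class of countable-state MDPs that require exploration.

Several ingredients are borrowed. Resampling at returns to a fixed state appears in \cite{GM}, and switching to a known stabilizing policy appears in \cite{LXM}. The probability matching identity is that of \cite{ORV}. Weighting sensitivity by observation frequency is familiar from bandits with triggered arms \cite{WC}, and we change measure through the Hellinger distance as in \cite{FKQR}. That a minimum of linear functions has bounded average curvature is the basis of perturbed-leader methods \cite{KV,ALST}. The new steps are the curvature bound at each frequency (Lemma~\ref{lem:curv}) and the way it is matched to the posterior (Lemma~\ref{lem:R0}).

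\section{Problem formulation}

Consider discrete-time MDPs $(\mathcal X,\mathcal A,c,P_\theta)$, where $\mathcal X\subseteq\mathbb Z_+^d$ contains $0^d$ and $\mathcal A$ is finite. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. The system starts at $X(1)=0^d$, and the learner observes the states and its own actions. For a policy class $\Pi$, the optimal average cost is
\[
J(\theta)=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\E_\theta^\pi\sum_{t=1}^Tc(X(t),A(t)).
\]
The true parameter $\theta^*$ is drawn from a prior $\nu$. The regret of a learning algorithm at $\theta$ and its Bayesian regret are
\[
R(T,\theta)=\E_\theta\sum_{t=1}^T\big[c(X(t),A(t))-J(\theta)\big],\qquad R(T)=\int R(T,\theta)\,\nu(d\theta).
\]
We take $T\ge3$ throughout. The first assumption follows \cite{AS}.

\begin{Assumption}\label{as:cost}
There are $K,r,h\ge1$ such that $0\le c(x,a)\le K(1+\|x\|_1)^r$, and $P_\theta(x'|x,a)=0$ whenever $\|x'\|_1>\|x\|_1+h$.
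\end{Assumption}

The next assumption says that only finitely many rates are unknown.

\begin{Assumption}\label{as:rates}
There are nonconstant affine functions $\ell_1,\dots,\ell_m$, strictly positive on $\Theta$, such that
\[
P_\theta(x'|x,a)=W(x,a,x')\prod_{i=1}^m\ell_i(\theta)^{\sigma_i(x,a,x')}.
\]
The weights $W\ge0$ and the exponents $\sigma_i\in\mathbb Z_+$ are known, and $\sum_i\sigma_i\le\sigma_*$ for a constant $\sigma_*$.
\end{Assumption}

We call the $\ell_i$ \emph{rates}, and say that a transition \emph{observes} rate $i$ exactly $\sigma_i$ times. The weights and exponents may depend on the state in any way. In a uniformized queueing network, each nonzero transition probability is a sum of event probabilities or the complement of such a sum, so the assumption holds. Products allow several observed Bernoulli events in one slot. Put $b_i=\nabla\ell_i$. After adding rates that are never observed, we may suppose that the $b_i$ span $\mathbb R^p$.

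\begin{Remark}
A finite list allows signals that are arbitrarily rare, but excludes signals of arbitrarily small amplitude. The latter force Bayesian regret of order $\sqrt T$ in linear bandits on a sphere \cite{RT}.
\end{Remark}

\begin{Assumption}\label{as:prior}
The prior $\nu$ has a density on $\Theta$ that is bounded above and bounded away from zero.
\end{Assumption}

Let $\tau\ge1$ be the number of steps until the next visit to $0^d$. Unless an initial state is shown, it is $0^d$.

\begin{Assumption}\label{as:stab}
An oracle returns, measurably in $\theta$, a stationary policy $\pi^*_\theta\in\Pi$ that attains $J(\theta)$. There are $C_0,\gamma>0$ with $\P_\theta^{\pi^*_\theta}(\tau>n)\le C_0e^{-\gamma n}$ for all $\theta$ and $n$. In addition, one of the following two cases holds.
\end{Assumption}

\textit{\bfseries Case 1: mutual stability.} We have $\P_\theta^{\pi^*_{\theta'}}(\tau>n)\le C_0e^{-\gamma n}$ for all $\theta,\theta'$ and $n$. This follows from the ergodicity assumptions of \cite{AS}; see Appendices B.1 and C.2 there.

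\textit{\bfseries Case 2: one recovery policy.} The class $\Pi$ contains all policies. The learner knows a policy $\pi_0$, possibly randomized and history-dependent, with $\P_{\theta,x}^{\pi_0}(\tau>n)\le C_0e^{C_0\|x\|_1-\gamma n}$ for all $\theta,x$ and $n$. The policy $\pi^*_{\theta'}$ may be unstable under $\theta\ne\theta'$.

\smallskip
The letter $C$ denotes positive constants that may change from line to line. They depend only on $\Theta$, the functions $\ell_i$, the bounds on the prior density, and $K,r,h,\sigma_*,C_0,\gamma$. They have no further dependence on $d$ or $|\mathcal A|$.

\section{Thompson sampling based learning algorithm}

Algorithm~\ref{alg} works in episodes, each of which is one excursion from $0^d$. At the start of episode $k$, the posterior $\nu_k$ is proportional to $\nu$ times a product of powers of the rates, the powers being the numbers of observations so far. The algorithm therefore stores only $m$ counters.

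The \emph{episode policy} $\pi_\theta$ is defined as follows. In Case 1, $\pi_\theta=\pi^*_\theta$, and the algorithm does not use the horizon. In Case 2, $\pi_\theta$ follows $\pi^*_\theta$ for at most $L_0=\lceil4\gamma^{-1}\log T\rceil$ steps and then follows $\pi_0$ until the episode ends.

\begin{algorithm}[h]
\caption{Thompson sampling at returns to the empty state}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\nu_1=\nu$
\FOR{episodes $k=1,2,\dots$}
\STATE Draw $\theta_k\sim\nu_k$
\STATE Follow $\pi_{\theta_k}$ until the next visit to $0^d$
\STATE Update the posterior to $\nu_{k+1}$, using all transitions of the episode
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret analysis of Algorithm \ref{alg}}

From now on, $\pi$ denotes an episode policy. Let $Z$ be the total cost of an episode, and define
\[
\Delta(\theta,\pi)=\E_\theta^\pi[Z-J(\theta)\tau],\qquad
\Gamma_T(\theta)=\E_\theta\sum_{k=1}^T\Delta(\theta,\pi_{\theta_k}).
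\]
Repeating $\pi$ forever is a policy in $\Pi$, so the renewal reward theorem gives $\Delta\ge0$. All sums over $k$ below run from $1$ to $T$.

We truncate episodes after $L$ steps, where $L$ is of order $\log T$. Let $\bar\tau=\min(\tau,L)$. Let $\bar Z$ be the cost of these $\bar\tau$ steps, and let $N_i$ be the number of observations of rate $i$ during them. Set
\[
M(\theta,\pi)=\E_\theta^\pi\bar\tau,\qquad
\bar J(\theta,\pi)=\frac{\E_\theta^\pi\bar Z}{M(\theta,\pi)},\qquad
u_i(\theta,\pi)=\E_\theta^\pi N_i,
\]
\[
G(\theta,\pi)=\bar J(\theta,\pi)-\bar J(\theta,\pi_\theta),\qquad
Q(\theta,\theta')=\sum_iu_i(\theta,\pi_{\theta'})\big(b_i\cdot(\theta'-\theta)\big)^2 .
\]
Thus $G$ measures suboptimality, and $Q$ measures the error of a sample $\theta'$ on the rates that its own policy observes. Finally, put $B=L^{r+1}$ and $\eps=T^{-3}$. The proofs of the lemmas are in Appendix~\ref{app:regret}.

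\begin{Lemma}\label{lem:trunc}
There is an integer $L$ with $\log T\le L\le C\log T$ such that, for all $\theta$ and $\pi$,
\begin{gather*}
\big|\Delta(\theta,\pi)-M(\theta,\pi)(\bar J(\theta,\pi)-J(\theta))\big|\le C\eps,\qquad M(\theta,\pi_\theta)\le C,\\
|\bar J(\theta,\pi_\theta)-J(\theta)|\le C\eps,\qquad G(\theta,\pi)\ge-C\eps,\qquad R(T,\theta)\le\Gamma_T(\theta)+CL .
\end{gather*}
\end{Lemma}

In Appendix~\ref{app:main} we deduce the decomposition
\begin{equation}\label{eq:decomp}
\E\,\Gamma_T(\theta^*)\le CR_0+CBR_1+C,\qquad
R_0=\E\sum_kG(\theta^*,\pi_{\theta_k}),\quad R_1=\E\sum_kQ(\theta^*,\theta_k).
\end{equation}
The two terms are bounded in three stages.
\begin{enumerate}
\item Lemma~\ref{lem:taylor} expands the cost of a fixed policy, with an error proportional to the information it gathers.
\item Lemma~\ref{lem:curv} shows that, at most parameters, nearly optimal policies have nearly equal gradients.
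\item Lemmas~\ref{lem:typ}--\ref{lem:R0} combine these facts with the concentration of the posterior.
\end{enumerate}

\subsection{Sensitivity and curvature of the average cost}

Let $g(\theta,\pi)=\nabla_\theta\bar J(\theta,\pi)$, with $\pi$ held fixed. For a set $F$ of rates, let $A_F$ be the event that $N_i>0$ for some $i\in F$. The next lemma allows the rates in $F$ to be left out of the expansion. The choice $F=\emptyset$, $z=\theta'-\theta$ is always permitted.

\begin{Lemma}\label{lem:taylor}
Let $\theta,\theta'\in\Theta$, and let $z\in\mathbb R^p$ satisfy $b_i\cdot z=b_i\cdot(\theta'-\theta)$ for all $i\notin F$. Put
$\xi=\P_\theta^\pi(A_F)+\sum_iu_i(\theta,\pi)(b_i\cdot z)^2$. Then:
\begin{enumerate}
\item[(a)] Every function $0\le Y\le1$ of the truncated episode satisfies $\E_{\theta'}^\pi Y\le2\E_\theta^\pi Y+C\xi$ and $\E_{\theta}^\pi Y\le2\E_{\theta'}^\pi Y+C\xi$.
\item[(b)] $|\bar J(\theta',\pi)-\bar J(\theta,\pi)-g(\theta,\pi)\cdot z|\le CB\xi$.
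\item[(c)] $|g(\theta,\pi)\cdot e|\le CB\sum_iu_i(\theta,\pi)|b_i\cdot e|$ for every $e\in\mathbb R^p$.
\end{enumerate}
\end{Lemma}

For each basis of $\mathbb R^p$ chosen among the $b_i$, form the dual basis. Let $\mathcal D$ be the finite set of all vectors obtained in this way. If the rates are the coordinates $\theta_j$ and their complements $1-\theta_j$, then $\mathcal D$ consists of the signed coordinate directions. For $e\in\mathcal D$, define
\[
U_e(\theta,\pi)=\sum_{i:\,b_i\cdot e\ne0}u_i(\theta,\pi),\qquad
\delta_e(\theta,\pi)=\big(g(\theta,\pi)-g(\theta,\pi_\theta)\big)\cdot e .
\]
So $U_e$ is the frequency with which direction $e$ is observed. The following lemma takes the place of a margin condition, and it needs no additional assumption.

\begin{Lemma}\label{lem:curv}
For each $e\in\mathcal D$, frequency $y\ge1/T$ and width $w>0$, there is a measurable function $\kappa_{e,y,w}$ on $\Theta$ with
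\begin{equation}\label{eq:kappa}
w^2\le\kappa_{e,y,w}\le Cw+w^2,\qquad\int\kappa_{e,y,w}\,d\nu\le Cw^2,
\end{equation}
which has the following property. If $U_e(\theta,\pi_\theta)\le y$, then every $\pi$ satisfies
\begin{equation}\label{eq:curv}
w\,|\delta_e(\theta,\pi)|\le G(\theta,\pi)+B\big(y+U_e(\theta,\pi)\big)\kappa_{e,y,w}(\theta)+C/T .
\end{equation}
\end{Lemma}

The gain over Lemma~\ref{lem:taylor}(c) is that $\kappa$ has mean of order $w^2$ instead of $w$, uniformly in $y$.

\subsection{Regret analysis}

Let $n_{i,k}$ be the sum of $N_i$ over the episodes before $k$, and put $n^e_k=\sum_{i:\,b_i\cdot e\ne0}n_{i,k}$. Let $F_k=\{i:n_{i,k}\le L^2\}$ be the set of rates that have rarely been observed. We use the posterior averages
\begin{gather*}
\bar U_{e,k}(\theta)=\int U_e(\theta,\pi_{\theta'})\,\nu_k(d\theta'),\qquad
\bar Q_k(\theta)=\int Q(\theta,\theta')\,\nu_k(d\theta'),\\
\rho_k(\theta)=\P_\theta^{\pi_\theta}(A_{F_k})+\int\P_\theta^{\pi_{\theta'}}(A_{F_k})\,\nu_k(d\theta').
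\end{gather*}
The next lemma identifies typical parameters. At such a parameter, the algorithm observes each direction about as often as the optimal policy would.

\begin{Lemma}\label{lem:typ}
There is a set $\Theta_k\subseteq\Theta$, determined by the history before episode $k$, with $\nu_k(\Theta_k)\ge1/2$, such that every $\theta\in\Theta_k$ satisfies
\begin{align}
\nu_k\{\theta':|b_i\cdot(\theta'-\theta)|>s\}&\le C\exp\big(-(1+n_{i,k})s^2/C\big)&&\text{for all $i$ and $s>0$},\label{eq:tail}\\
U_e(\theta,\pi_\theta)&\le C\bar U_{e,k}(\theta)+CL\,\bar Q_k(\theta)&&\text{for all }e\in\mathcal D.\label{eq:usage}
\end{align}
The bound \eqref{eq:tail} also holds on average over $\theta\sim\nu_k$.
\end{Lemma}

We next count observations. The first two bounds below hold for each fixed $\theta$, which lets us multiply them by $\kappa(\theta)$ before integrating.

\begin{Lemma}\label{lem:count}
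For every $\theta\in\Theta$, $e\in\mathcal D$ and interval $\mathcal I$ of length $|\mathcal I|$,
\begin{equation}\label{eq:count}
\E_\theta\sum_k\bar U_{e,k}(\theta)\,\I\{n_k^e\in\mathcal I\}\le|\mathcal I|+CL,\qquad
\E_\theta\sum_k\bar Q_k(\theta)\,\I\{\theta\in\Theta_k\}\le CL^2 .
\end{equation}
Moreover, $R_1\le CL^2$ and $\E\sum_k\rho_k(\theta^*)\le CL^2$.
\end{Lemma}

To bound $R_0$, we expand the regret of an episode around a typical parameter and apply Lemma~\ref{lem:curv}. Errors of size $w$ can persist for about $w^{-2}\log T$ observations. We cut these observations into blocks of length about $w^{-2}$ and charge each block to a different frequency $y$. Each pair $(y,w)$ is then charged only once, which is what gives the exact exponent.

\begin{Lemma}\label{lem:R0}
The first regret term satisfies $R_0\le CBL^2$.
\end{Lemma}

Lemmas~\ref{lem:trunc}, \ref{lem:count} and \ref{lem:R0}, together with \eqref{eq:decomp}, give the main result.

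\begin{Theorem}\label{thm:main}
Under Assumptions \ref{as:cost}--\ref{as:stab}, the Bayesian regret of Algorithm~\ref{alg} satisfies
\[
R(T)\le C\log^{r+3}T .
\]
\end{Theorem}

Since $\Gamma_T$ is nonnegative, the bound transfers to other priors and to individual parameters.

\begin{Corollary}\label{cor:main}
Under Assumptions \ref{as:cost}, \ref{as:rates} and \ref{as:stab}, run Algorithm~\ref{alg} with the uniform prior on $\Theta$. Its Bayesian regret is $O(\log^{r+3}T)$ under every true prior with a bounded density. In Case 1, we also have $R(T,\theta)\le C_\theta(\log T)^{r+3}(\log\log T)^2$ for all $T\ge3$, where $C_\theta<\infty$ for Lebesgue-almost every $\theta$.
\end{Corollary}

\begin{Remark}
If episode lengths are bounded by a constant, then Lemma~\ref{lem:taylor} and \eqref{eq:decomp} hold with $B=1$, and the same proof gives $R(T)=O(\log^2T)$. This recovers Lai's order for Bernoulli bandits and extends it to episodic MDPs with arbitrary sharing of rates among states.
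\end{Remark}

\subsection{A matching lower bound}

The upper bound is a product of three factors. One decision at distance $\log T$ from the origin can change the cost by $\log^{r+1}T$. There are about $\log T$ relevant frequencies, and about $\log T$ relevant widths. The next theorem, proved in Appendix~\ref{app:lower}, shows that one MDP can force all three.

\begin{Theorem}\label{thm:lower}
For every $r\ge1$ there is a family of MDPs with $\mathcal X=\mathbb Z_+$, two actions, cost $x^r$ and the uniform prior on $\Theta=[1/4,3/4]$, with the following properties. Assumptions \ref{as:cost}--\ref{as:stab} hold in Case 1, with $\Pi$ the class of all policies. For all $T\ge C$, every learning algorithm, even one that knows $T$, has
\[
R(T)\ge C^{-1}\log^{r+3}T .
\]
\end{Theorem}

\section{Application of Algorithm \ref{alg} to queueing models}\label{sec:queues}

\textit{\bfseries Model 1. Two servers with a common buffer.} In this model of \cite{AS}, the controller decides when to use the slower server. Take the two uniformized service probabilities as the parameter. Each transition probability is a sum of these and the arrival probability, so Assumption~\ref{as:rates} holds on compact convex subsets of the parameter region of \cite{AS} with nonempty interior. The ergodicity conditions behind Case 1 are verified in \cite[Appendix E.1]{AS}. The cost is linear, so under Assumption~\ref{as:prior} the regret is $O(\log^4T)$.

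\smallskip
\textit{\bfseries Model 2. Single-hop networks with routing and scheduling.} There are $d$ queues, finitely many arrival streams and finitely many service activities. Each stream may be routed to any queue in a given set, and each activity serves one given queue. An action selects a queue for each stream and a schedule, which is a set of activities from a family closed under subsets.

After uniformization, each step brings at most one event. Stream $l$ has an arrival with probability $\lambda_l$. A scheduled activity $j$ completes with probability $\mu_j$, and then removes a job if its queue is nonempty. The cost is $\sum_ic_ix_i$ with all $c_i>0$. The parameter $\theta=(\lambda,\mu)$ ranges over a box $\Theta$ of positive vectors whose coordinates sum to less than one.

Call $\theta$ \emph{subcritical} if some state-independent randomized action gives each queue a service probability larger than its arrival probability. The model includes parallel-server systems and switches. It also includes the two parallel queues of \cite{AS}, observed at every event. For that system, the benchmark in \cite{AS} was the best weighted shortest-queue rule.

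\begin{Proposition}\label{prop:net}
If every point of $\Theta$ is subcritical, then Model 2 satisfies Assumptions \ref{as:cost}, \ref{as:rates} and \ref{as:stab} in Case 2. Hence, under Assumption~\ref{as:prior}, Algorithm~\ref{alg} has regret $O(\log^4T)$ against the optimum over all policies.
\end{Proposition}

The proof is in Appendix~\ref{app:net}.

\section{Conclusions and future work}

For countable-state MDPs with finitely many unknown rates and a prior with a bounded density, the optimal order of the Bayesian regret over the class is $\log^{r+3}T$, and Thompson sampling attains it. Two questions remain. The example behind Theorem~\ref{thm:lower} has long jumps toward the origin, so the best exponent for Model 2 may be smaller than four. Also, we rely on a planning oracle and have not optimized the dependence of the constants on the number of rates or on the load.

\begin{thebibliography}{99}\small
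\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{AS} S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. \emph{NeurIPS}, 2023. arXiv:2306.02574.
\bibitem{AGR} J. Anselmi, B. Gaujal and L.-S. Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. \emph{NeurIPS}, 2022.
\bibitem{AKKCS} A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. \emph{NeurIPS}, 2023.
\bibitem{FWPP} H. Flynn, J. Watson, I. Posner and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
\bibitem{FKQR} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
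\bibitem{GH} T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem{GM} A. Gopalan and S. Mannor. Thompson sampling for learning parameterized Markov decision processes. \emph{COLT}, 2015.
\bibitem{HB} N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.
\bibitem{KAJS} S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. On learning the $c\mu$ rule in single and parallel server networks. \emph{Allerton}, 2018.
\bibitem{Lai} T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.}, 15, 1987.
\bibitem{LXM} B. Liu, Q. Xie and E. Modiano. RL-QN: a reinforcement learning framework for optimal control of queueing systems. \emph{ACM TOMPECS}, 7, 2022.
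\bibitem{LC} C. Lu and Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.
\bibitem{MT} S. Meyn and R. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem{ORV} I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NeurIPS}, 2013.
\bibitem{OGNJ} Y. Ouyang, M. Gagrani, A. Nayyar and R. Jain. Learning unknown Markov decision processes: a Thompson sampling approach. \emph{NeurIPS}, 2017.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{RT} P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{Sennott} L. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.}, 37, 1989.
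\bibitem{Thompson} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{WC} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Proofs of regret analysis}\label{app:regret}

\subsection{Proof of Lemma \ref{lem:trunc}}
\begin{proof}
After $n$ steps of an episode, the state has norm at most $hn$. Hence $Z\le C\tau^{r+1}$ and $\bar Z\le CL^r\bar\tau$. By the renewal reward theorem, $\E_\theta^{\pi^*_\theta}[Z-J(\theta)\tau]=0$, and so $J(\theta)\le C$.

In both cases, $\P_\theta^\pi(\tau>n)\le CT^Ce^{-\gamma n}$. In Case 2, this is because recovery starts at step $L_0$ from a state of norm at most $hL_0$. We can therefore choose $L\ge\max(L_0,\log T)$, with $L\le C\log T$, such that
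\begin{equation}\label{eq:long}
\E_\theta^\pi[\tau^{r+1};\tau>L]\le C\eps\qquad\text{for all }\theta,\pi .
\end{equation}
This gives the first claim.

The policies $\pi_\theta$ and $\pi_\theta^*$ agree for $L_0$ steps, and under either one $\P_\theta(\tau>L_0)\le C_0T^{-4}$. By \eqref{eq:long} and Assumption~\ref{as:stab}, $\E_\theta[\tau^{r+1};\tau>L_0]\le C\eps$ under either one. It follows that $M(\theta,\pi_\theta)\le C$ and $\Delta(\theta,\pi_\theta)\le C\eps$. Since $\Delta\ge0$ and $M\ge1$, the first claim now gives the bounds on $\bar J(\theta,\pi_\theta)$ and $G$.

Completing the episode in progress at time $T$ lowers the realized regret by at most $J(\theta)$ times the length of that episode. By \eqref{eq:long}, this length has mean at most $L+CT\eps$. At most $T$ episodes start by time $T$, and episode $k$ contributes $\Delta(\theta,\pi_{\theta_k})\ge0$ in conditional expectation. This proves the last claim.
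\end{proof}

\subsection{Proof of Lemma \ref{lem:taylor}}
\begin{proof}
Fix $\pi$. Write $\P,\E,M$ for quantities under $\theta$, use primes for $\theta'$, and put $A=A_F$. There are finitely many truncated trajectories. The probability of each is a constant times $\prod_i\ell_i(\theta)^{N_i}$. These polynomials sum to one on $\Theta$, hence on all of $\mathbb R^p$. Differentiating this identity once and twice shows that the score $S=\sum_iN_ib_i/\ell_i(\theta)$ satisfies
\[
\E S=0,\qquad\E(S\cdot z)^2=\sum_iu_i(\theta,\pi)\frac{(b_i\cdot z)^2}{\ell_i(\theta)^2}\le C\xi .
\]
By the Cauchy--Schwarz inequality, $\E[|S\cdot z|;A]\le C\xi$.

Let $\Lambda=d\P'/d\P$. On $A^c$ we have $\log\Lambda=\sum_{i\notin F}N_i\log(1+b_i\cdot z/\ell_i(\theta))$. The arguments of these logarithms are the ratios $\ell_i(\theta')/\ell_i(\theta)$, which lie in a fixed compact subset of $(0,\infty)$. Hence $\E[|\log\Lambda-S\cdot z|;A^c]\le C\xi$. Using $\E S=0$, we obtain
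\[
\P'(A)+\E[\Lambda-1-\log\Lambda;A^c]=\P(A)-\E[\log\Lambda;A^c]\le\P(A)+\E[S\cdot z;A]+C\xi\le C\xi .
\]
Now use $0\le(\sqrt x-1)^2\le x-1-\log x$, and treat $A$ and $A^c$ separately. This gives
\begin{equation}\label{eq:lr}
H^2:=\E(\sqrt\Lambda-1)^2\le C\xi,\qquad\E|\Lambda-1-S\cdot z|\le C\xi .
\end{equation}
The triangle inequality in $L^2(\P)$ gives $|\sqrt{\E'Y}-\sqrt{\E Y}|\le H$, which proves (a).

Let $\psi=\bar Z-\bar J(\theta,\pi)\bar\tau$. Then $\E\psi=0$ and $|\psi|\le CL^r\bar\tau\le CB$. Differentiation gives $g(\theta,\pi)=\E[\psi S]/M$, which proves (c). Moreover,
\[
\bar J(\theta',\pi)-\bar J(\theta,\pi)=\frac{\E'\psi}{M'}=\frac{\E[\psi(\Lambda-1)]}{M}+\frac{(\E'\psi)(M-M')}{MM'} .
\]
By \eqref{eq:lr}, the first term is within $CB\xi$ of $g(\theta,\pi)\cdot z$. Both $|M-M'|$ and $|\E'\psi|/(CL^r)$ are at most
\[
\E[\bar\tau|\Lambda-1|]\le H\,\E[\bar\tau^2(\sqrt\Lambda+1)^2]^{1/2}\le H\sqrt{2L(M+M')} .
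\]
Since $M,M'\ge1$, the second term is at most $CBH^2$ in absolute value. This proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
Let $\underline J(\theta)=\inf_\pi\bar J(\theta,\pi)$, where the infimum is over episode policies. This function is Lipschitz by Lemma~\ref{lem:taylor}(c), and $\underline J(\theta)\ge\bar J(\theta,\pi_\theta)-C\eps$ by Lemma~\ref{lem:trunc}. Lemma~\ref{lem:taylor} with $F=\emptyset$ gives a constant $C_1$ such that, whenever $\theta,\theta+te\in\Theta$,
\begin{equation}\label{eq:parab}
\begin{gathered}
\underline J(\theta+te)\le\bar J(\theta,\pi)+t\,g(\theta,\pi)\cdot e+C_1BU_e(\theta,\pi)\,t^2,\\
|g(\theta,\pi)\cdot e|\le C_1BU_e(\theta,\pi).
\end{gathered}
\end{equation}

Write $\theta=\theta_0+se$ with $\theta_0\perp e$, and let $s_*$ bound $|s|$ on $\Theta$. Put $\zeta=2C_1By$. For each $\theta_0$, consider the affine functions on $\mathbb R$ that have slope at most $\zeta(1+2s_*)$ in absolute value and that dominate
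\[
s\mapsto\underline J(\theta_0+se)-\zeta s^2\quad\text{on }\{s:\theta_0+se\in\Theta\}.
\]
Let $\chi$ be their pointwise infimum. It is concave, and it is Lipschitz with constant $\zeta(1+2s_*)$. It is jointly measurable in $(\theta_0,s)$, because countably many slopes suffice and the least intercept for each slope is upper semicontinuous in $\theta_0$. Define
\[
\kappa_{e,y,w}(\theta)=w^2+\frac{2\chi(s)-\chi(s+w)-\chi(s-w)}{By}.
\]
The pointwise bounds in \eqref{eq:kappa} are immediate. The integral of the numerator over $s\in\mathbb R$ equals $w^2$ times the total variation of $\chi'$, so it is at most $CByw^2$. Integrating over $\theta_0$ and using the upper bound on the prior density completes \eqref{eq:kappa}.

Now suppose $U_e(\theta,\pi_\theta)\le y$, and fix $\pi$. Put
\[
\alpha=\frac{y}{y+U_e(\theta,\pi)},\qquad g_0=g(\theta,\pi_\theta)\cdot e,\qquad\delta=\delta_e(\theta,\pi).
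\]
For $\beta\in\{0,\alpha\}$, average \eqref{eq:parab} for $\pi_\theta$ and for $\pi$ with weights $1-\beta$ and $\beta$. The averaged frequency is at most $2y$. So the averaged coefficient of $t^2$ is at most $\zeta$, and $|g_0+\beta\delta|\le\zeta$. Subtracting $\zeta(s+t)^2$ yields one of the affine functions in the definition of $\chi$. Hence, for all real $t$,
\[
\chi(s+t)\le\bar J(\theta,\pi_\theta)-\zeta s^2+\beta G(\theta,\pi)+t(g_0+\beta\delta-2\zeta s).
\]
On the other hand, $\chi(s)\ge\bar J(\theta,\pi_\theta)-\zeta s^2-C\eps$. Choose $t=\pm w$ with $t\delta=-w|\delta|$. Use $\beta=\alpha$ at $t$ and $\beta=0$ at $-t$. This gives
\[
2\chi(s)-\chi(s+w)-\chi(s-w)\ge\alpha\big(w|\delta|-G(\theta,\pi)\big)-C\eps .
\]
Divide by $\alpha$. Since $U_e\le\sigma_*L$ and $y\ge1/T$, we have $\eps/\alpha\le C/T$, and \eqref{eq:curv} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:typ}}
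\begin{proof}
Let $\tilde\nu_k$ be the posterior that the same data would give under the uniform prior. By Assumption~\ref{as:prior}, $\nu_k\le C\tilde\nu_k$. The density of $\tilde\nu_k$ on the convex set $\Theta$ is proportional to $\prod_i\ell_i^{n_i'}$, with $n_i'\ge n_{i,k}$. Marginals of log-concave functions are log-concave \cite{Prekopa}. So under $\tilde\nu_k$, the variable $\ell_i(\theta)$ has a density $q(t)=t^{n_{i,k}}q_0(t)$, where $q_0$ is log-concave and supported on $\ell_i(\Theta)$.

It follows that $\log q(t)+n_{i,k}t^2/C$ is concave. If $\hat\ell_i$ is a mode of $q$, then for $s,t\ge0$,
\[
q\big(\hat\ell_i\pm(t+s)\big)\le\exp(-n_{i,k}s^2/C)\,q(\hat\ell_i\pm t).
\]
Integrating over $t$, and using that $\Theta$ is bounded, gives
\begin{equation}\label{eq:post}
\nu_k\{|\ell_i-\hat\ell_i|>s\}\le C\exp\big(-(1+n_{i,k})s^2/C\big).
\end{equation}

Let $\Theta_k$ be the set of $\theta$ such that, for all $i$ and all $e\in\mathcal D$,
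\[
|\ell_i(\theta)-\hat\ell_i|\le\frac{C_2}{\sqrt{1+n_{i,k}}},\qquad
U_e(\theta,\pi_\theta)\le4|\mathcal D|\int U_e(\theta',\pi_{\theta'})\,\nu_k(d\theta').
\]
For a large constant $C_2$, \eqref{eq:post} and Markov's inequality give $\nu_k(\Theta_k)\ge1/2$. Both versions of \eqref{eq:tail} follow from \eqref{eq:post} and the triangle inequality. Since $\sum_iN_i\le\sigma_*L$, Lemma~\ref{lem:taylor}(a) gives
\[
U_e(\theta',\pi_{\theta'})\le2U_e(\theta,\pi_{\theta'})+CL\,Q(\theta,\theta').
\]
Integrating over $\theta'$ proves \eqref{eq:usage}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}
\begin{proof}
Under $\P_\theta$ and given the past, the increment $n_{k+1}^e-n_k^e$ has mean $\bar U_{e,k}(\theta)$ and is at most $\sigma_*L$. The increments that start in $\mathcal I$ sum to at most $|\mathcal I|+\sigma_*L$. This proves the first bound in \eqref{eq:count}.

In the same way, group the episodes according to $1+n_{i,k}\in[2^l,2^{l+1})$. There are at most $CL$ groups, since $n_{i,k}\le\sigma_*LT$. On every path,
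\begin{equation}\label{eq:harm}
\sum_k\frac{n_{i,k+1}-n_{i,k}}{1+n_{i,k}}\le\sum_{0\le l\le CL}\frac{2^l+\sigma_*L}{2^l}\le CL .
\end{equation}
If $\theta\in\Theta_k$, then \eqref{eq:tail} shows that $(b_i\cdot(\theta_k-\theta))^2\le CL/(1+n_{i,k})$ for all $i$, except with conditional probability $CT^{-2}$. Also $Q\le CL$ always. Hence
\[
\bar Q_k(\theta)\,\I\{\theta\in\Theta_k\}\le CL\sum_i\frac{\E_\theta[n_{i,k+1}-n_{i,k}\mid\text{past}]}{1+n_{i,k}}+\frac{CL}{T^2}.
\]
With \eqref{eq:harm}, this proves the second bound in \eqref{eq:count}. The same argument with the averaged version of \eqref{eq:tail} gives $R_1\le CL^2$.

The event $A_{F_k}$ occurs in episode $k$ for at most $m(L^2+1)$ values of $k$. So $\E\sum_k\P_{\theta^*}^{\pi_{\theta_k}}(A_{F_k})\le CL^2$. Given the past, $\theta^*$ and $\theta_k$ have the same law. By Lemma~\ref{lem:taylor}(a),
\[
\E\,\P_{\theta^*}^{\pi_{\theta^*}}(A_{F_k})=\E\,\P_{\theta_k}^{\pi_{\theta_k}}(A_{F_k})\le2\,\E\,\P_{\theta^*}^{\pi_{\theta_k}}(A_{F_k})+C\,\E\,Q(\theta^*,\theta_k).
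\]
Summing over $k$ proves the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:R0}}
\begin{proof}
Fix the history before episode $k$. Let $\theta',\theta''$ be independent with law $\nu_k$, and let $\E_k$ denote expectation over them. Put $\pi'=\pi_{\theta'}$ and $r_k=\E_kG(\theta'',\pi')$. Then $R_0=\E\sum_kr_k$.

\smallskip
\emph{Step 1: coordinates adapted to the data.} Among the sets $I$ for which $(b_i)_{i\in I}$ is a basis, choose one that maximizes $\sum_{i\in I}n_{i,k}$. Let $(e_i)_{i\in I}$ be the dual basis. If $b_l\cdot e_i\ne0$, then replacing $i$ by $l$ gives a basis, so $n_{l,k}\le n_{i,k}$. In particular,
\begin{equation}\label{eq:basis}
n_{i,k}\le n_k^{e_i}\le m\,n_{i,k}.
\end{equation}
Let $\mathcal E_k=\{e_i:i\in I\setminus F_k\}$. For $v\in\mathbb R^p$, define $z(v)=\sum_{i\in I\setminus F_k}(b_i\cdot v)e_i$. If $l\notin F_k$ and $i\in I\cap F_k$, then $n_{l,k}>n_{i,k}$, so $b_l\cdot e_i=0$. Hence $b_l\cdot z(v)=b_l\cdot v$ for all $l\notin F_k$, as Lemma~\ref{lem:taylor} requires.

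\smallskip
\emph{Step 2: expansion around an arbitrary point.} Fix any $\theta\in\Theta$. Since $\theta'$ and $\theta''$ have the same law,
\begin{equation}\label{eq:four}
r_k=\E_k\big[\bar J(\theta'',\pi')-\bar J(\theta',\pi')-\bar J(\theta'',\pi_\theta)+\bar J(\theta',\pi_\theta)\big].
\end{equation}
For $e=e_i\in\mathcal E_k$, put $D_e=|b_i\cdot(\theta'-\theta)|+|b_i\cdot(\theta''-\theta)|+1/T$. Define
\begin{gather*}
Y_0=\P_\theta^{\pi'}(A_{F_k})+\P_\theta^{\pi_\theta}(A_{F_k}),\qquad
Y_1=\sum_{e\in\mathcal E_k}D_e|\delta_e(\theta,\pi')|,\\
Y_2=\sum_{e\in\mathcal E_k}\big(U_e(\theta,\pi')+U_e(\theta,\pi_\theta)\big)D_e^2 .
\end{gather*}
Expand the four terms of \eqref{eq:four} around $\theta$ by Lemma~\ref{lem:taylor}(b), with $F=F_k$ and with $z=z(\theta'-\theta)$ or $z=z(\theta''-\theta)$. In each expansion, $\xi\le C(Y_0+Y_2)$. So the bracket in \eqref{eq:four} is at most $Y_1+CB(Y_0+Y_2)$. The two expansions at $\theta'$, together with $\bar J(\theta',\pi')\le\bar J(\theta',\pi_\theta)+C\eps$, also give
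\begin{equation}\label{eq:G}
G(\theta,\pi')\le Y_1+CB(Y_0+Y_2)+C\eps .
\end{equation}

Let $w_e$ be the power of two in $[2pD_e,4pD_e)$, and let $y_e\ge U_e(\theta,\pi_\theta)+1/T$ be arbitrary. Apply \eqref{eq:curv} to each of the at most $p$ directions in $\mathcal E_k$, and then use \eqref{eq:G}:
\[
Y_1\le\tfrac12Y_1+CB(Y_0+Y_2)+B\sum_{e\in\mathcal E_k}\big(y_e+U_e(\theta,\pi')\big)\kappa_{e,y_e,w_e}(\theta)+C/T .
\]
The last sum is at least $Y_2$, because $\kappa_{e,y,w}\ge w^2$. We conclude that
\begin{equation}\label{eq:rk}
r_k\le CB\Big(\rho_k(\theta)+\frac1T+\sum_{e\in\mathcal E_k}\E_k\big[(y_e+U_e(\theta,\pi'))\,\kappa_{e,y_e,w_e}(\theta)\big]\Big).
\end{equation}
The inequalities before taking $\E_k$ were pointwise, so $y_e$ may depend on $w_e$.

\smallskip
\emph{Step 3: choice of the frequencies.} Now let $\theta\in\Theta_k$. The widths $w_e$ lie in the set $\mathcal W$ of powers of two in $[1/T,C]$. For $e=e_i$ and $w\in\mathcal W$, the event $w_e=w$ has probability at most $C\exp(-n_{i,k}w^2/C)$. For $w\ge8p/T$, this follows from \eqref{eq:tail}. For smaller $w$ it is trivial, since then $n_{i,k}w^2\le C$. By \eqref{eq:basis}, there is a constant $\eta>0$ such that this probability is at most $C4^{-j}$, where
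\[
j=j(e,w,k)=\lfloor\eta\,n_k^e\,w^2\rfloor .
\]

Let $y_e^0(\theta)$ be the least power of two that is at least $U_e(\theta,\pi_\theta)+1/T$. It does not depend on $k$, and it is at most $CL$. On the event $w_e=w$, take $y_e=2^jy_e^0(\theta)$.

Put $j_*=\lceil2\log_2T\rceil$. A width $w$ with $j>j_*$ contributes at most $C4^{-j}2^jLw\le Cw/T$ to the expectation in \eqref{eq:rk}. Any other width contributes at most
\[
\big(C2^{-j}y_e^0(\theta)+\bar U_{e,k}(\theta)\big)\,\kappa_{e,2^jy_e^0(\theta),w}(\theta).
\]
Bound the factor $y_e^0(\theta)$ by \eqref{eq:usage}, and use $\kappa\le Cw$ and $\sum_{w\in\mathcal W}w\le C$ for the terms of order $1/T$. For every $\theta\in\Theta_k$, we obtain
\begin{equation}\label{eq:rk2}
r_k\le CB\big(\rho_k(\theta)+1/T+S_k(\theta)+S_k'(\theta)\big),
\end{equation}
where, with both sums over the pairs $(e,w)\in\mathcal E_k\times\mathcal W$ that have $j\le j_*$,
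\[
S_k(\theta)=\sum\bar U_{e,k}(\theta)\,\kappa_{e,2^jy_e^0(\theta),w}(\theta),\qquad
S_k'(\theta)=L\,\bar Q_k(\theta)\sum2^{-j}\kappa_{e,2^jy_e^0(\theta),w}(\theta).
\]

\smallskip
\emph{Step 4: summation over episodes.} The left side of \eqref{eq:rk2} does not depend on $\theta$. Average over $\theta\in\Theta_k$ with respect to $\nu_k$, which is the conditional law of $\theta^*$. Since $\nu_k(\Theta_k)\ge1/2$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:sum}
R_0\le CB\Big(L^2+\E\sum_kS_k(\theta^*)+\E\sum_kS_k'(\theta^*)\,\I\{\theta^*\in\Theta_k\}\Big).
\end{equation}

For fixed $\theta$ and $e$, the numbers $2^jy_e^0(\theta)$ with $0\le j\le j_*$ are distinct powers of two in $[1/T,CLT^2]$. Let $\kappa^+_{e,w}$ be the sum of $\kappa_{e,y,w}$ over all powers of two $y$ in this interval. By \eqref{eq:kappa}, $\int\kappa^+_{e,w}\,d\nu\le CLw^2$.

For fixed $e$, $w$ and $j$, the condition $j(e,w,k)=j$ confines $n_k^e$ to an interval of length $1/(\eta w^2)$. The first bound in \eqref{eq:count} therefore gives
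\[
\E_\theta\sum_kS_k(\theta)\le C\sum_{e\in\mathcal D}\sum_{w\in\mathcal W}(w^{-2}+L)\,\kappa^+_{e,w}(\theta).
\]
The integral of the right side is at most $C\sum_{w\in\mathcal W}(L+L^2w^2)\le CL^2$.

If $e\in\mathcal E_k$, then $n_k^e>L^2$, so $2^{-j}\le2\cdot2^{-\eta L^2w^2}$. The second bound in \eqref{eq:count} gives
\[
\E_\theta\sum_kS_k'(\theta)\,\I\{\theta\in\Theta_k\}\le CL^3\sum_{e\in\mathcal D}\sum_{w\in\mathcal W}2^{-\eta L^2w^2}\kappa^+_{e,w}(\theta).
\]
The integral of the right side is at most $CL^2\sum_{w\in\mathcal W}(Lw)^22^{-\eta(Lw)^2}$. This is at most $CL^2$, because $w$ runs over powers of two. Substituting in \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}
\begin{proof}
Lemma~\ref{lem:taylor}(a) with $Y=\bar\tau/L$, together with Lemma~\ref{lem:trunc}, gives
\[
M(\theta,\pi_{\theta'})\le2M(\theta',\pi_{\theta'})+CL\,Q(\theta,\theta')\le C+CL\,Q(\theta,\theta').
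\]
Also, $\bar J(\theta,\pi_{\theta'})-J(\theta)\le G(\theta,\pi_{\theta'})+C\eps$, and the right side lies in $[0,CL^r]$. By the first claim of Lemma~\ref{lem:trunc},
\[
\Delta(\theta,\pi_{\theta'})\le C\,G(\theta,\pi_{\theta'})+CB\,Q(\theta,\theta')+C\eps .
\]
This proves \eqref{eq:decomp}. Lemmas~\ref{lem:count} and \ref{lem:R0} now give
\begin{equation}\label{eq:Gamma}
\int\Gamma_T\,d\nu\le CBL^2\le C\log^{r+3}T .
\end{equation}
The theorem follows from $R(T,\theta)\le\Gamma_T(\theta)+CL$.

Take $\nu$ uniform. Since $\Gamma_T\ge0$, integrating against another bounded density changes \eqref{eq:Gamma} by at most a constant factor. This is the first part of the corollary.

In Case 1, the algorithm does not depend on $T$, so $\Gamma_T(\theta)$ is nondecreasing in $T$. Put $T_n=\lceil\exp(2^n)\rceil$. By \eqref{eq:Gamma}, the series $\sum_{n\ge1}n^{-2}\Gamma_{T_n}(\theta)/\log^{r+3}T_n$ is integrable, hence finite for almost every $\theta$. Comparing $T$ with the first $T_n\ge T$ proves the second part.
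\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The model.} State $0$ moves to $1$, and an even state $2n>0$ moves to $2n-2$. The odd state $2n-1$ is called level $n$. From level $n$, the system climbs to level $n+1$ with probability $1/2$. Otherwise it \emph{stops}: it then moves to $0$ with probability $q$, and to $2n$ with probability $1-q$. The \emph{safe} action has $q=p_n:=\frac14+\frac1{4n}$, and the \emph{risky} action has $q=\theta$. At levels below a constant $n_0$, chosen next, both actions are safe. Assumptions \ref{as:cost}--\ref{as:prior} hold with $h=2$ and rates $\theta$ and $1-\theta$.

Under every policy, an episode stops at level $n$ with probability $2^{-n}$, and it then has length at most $2n+1$. Let $J(\theta)$ be the number for which the minimum of $\E_\theta[Z-J(\theta)\tau]$ over all ways of controlling one episode is zero. It is bounded uniformly in $\theta$ and $n_0$. A descent from $2n$ adds
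\[
s_n(\theta)=\sum_{i=1}^n\big((2i)^r-J(\theta)\big)
\]
to $Z-J(\theta)\tau$. Choose $n_0\ge2$ so that $s_n(\theta)\ge n^{r+1}/(r+1)$ for all $n\ge n_0$ and all $\theta$.

The minimum is attained by choosing the larger of $\theta$ and $p_n$ at each level $n\ge n_0$. Say that an episode has \emph{loss} $s_n(\theta)|\theta-p_n|$ if it stops at such a level under the other action, and loss zero otherwise. Given the past, the mean of $Z-J(\theta)\tau$ equals the mean loss, which is at most $C$.

Fix an algorithm, extended arbitrarily beyond time $T$. Let $\mathcal L(\theta)$ be its expected loss in the first $\lfloor T^{3/4}\rfloor$ episodes. All of these start by time $T$, except with probability $O(1/T)$. Completing the episode in progress at time $T$ costs at most the largest $Z$ among the first $T$ episodes, whose mean is at most $C\log^{r+1}T$. Hence
\begin{equation}\label{eq:low}
R(T,\theta)\ge\mathcal L(\theta)-C\log^{r+1}T .
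\end{equation}
In particular, $J(\theta)$ is the optimal average cost, and Assumption~\ref{as:stab} holds in Case 1.

\smallskip
\emph{A two-point bound.} Let $T$ be large, $n_0\le n\le\frac14\log_2T$ and $T^{-1/4}\le\delta\le T^{-1/8}$. Put $\theta_\pm=p_n\pm\delta$. We claim that
\begin{equation}\label{eq:two}
\mathcal L(\theta_+)+\mathcal L(\theta_-)\ge\frac{n^{r+1}}{C\delta}.
\end{equation}
Let $\eta=1/132$, and consider the first $k_0=\lfloor\eta2^n\delta^{-2}\rfloor\le T^{3/4}$ episodes. Let $V$ count those that stop under the risky action at a level in $[n_0,n)$. Since $p_{n-1}-\theta_+\ge1/(8n^2)$, each of them has loss at least $1/(Cn^2)$ under $\theta_+$. If $\E_{\theta_+}V>\eta\delta^{-2}$, then \eqref{eq:two} follows, because $1/\delta\ge n^{r+3}$.

Suppose instead that $\E_{\theta_+}V\le\eta\delta^{-2}$. Only stops under the risky action carry information, and each contributes at most $22\delta^2$ to the Kullback--Leibler divergence of $\P_{\theta_+}$ from $\P_{\theta_-}$. The expected number of stops at levels $n$ and above is $k_02^{1-n}\le2\eta\delta^{-2}$. So the divergence over $k_0$ episodes is at most $66\eta=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

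For $k\le k_0$, let $f_k$ be the probability that the algorithm takes the risky action at level $n$ in episode $k$, given the earlier episodes and given that this level is reached. Climbing does not depend on $\theta$, so $f_k$ is the same function of the past under both parameters. Thus $\E_{\theta_+}(1-f_k)+\E_{\theta_-}f_k\ge1/2$. The two expected losses in episode $k$ therefore sum to at least $2^{-n}\delta\,n^{r+1}/(2r+2)$. Summing over $k\le k_0$ proves \eqref{eq:two}.

\smallskip
\emph{Integration.} For the levels $n$ considered, the intervals of radius $T^{-1/8}$ around $p_n$ are disjoint subsets of $\Theta$. Hence
\[
\int\mathcal L\,d\nu\ge\sum_{n_0\le n\le\frac14\log_2T}\ \int_{T^{-1/4}}^{T^{-1/8}}\frac{n^{r+1}}{C\delta}\,d\delta\ge C^{-1}\log^{r+3}T .
\]
Together with \eqref{eq:low}, this proves the theorem.
\end{proof}

\section{Proofs related to the queueing models}\label{app:net}

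\begin{proof}[Proof of Proposition \ref{prop:net}]
In this proof, constants depend only on the network and on $\Theta$. Assumption~\ref{as:cost} holds with $r=h=1$. Assumption~\ref{as:rates} holds with the nonempty sums of coordinates of $\theta$, and their complements, as the rates.

We use the following standard drift criterion \cite[Chapter 15]{MT}. Suppose $V\ge1$ and $PV\le(1-\eta)V+C\I_{\mathcal S}$, where $V\le C$ on $\mathcal S$. Suppose also that from each state of $\mathcal S$, the chain visits $0^d$ within $C$ steps with probability at least $1/C$. Then $\P_x(\tau>n)\le C'V(x)e^{-n/C'}$, where $C'$ depends only on $C$ and $\eta$.

\smallskip
\emph{The recovery policy.} Let $\pi_0$ be a state-independent randomized action that shows subcriticality at the corner of $\Theta$ with the largest $\lambda$ and the smallest $\mu$. For every $\theta\in\Theta$, each queue is then a reflected random walk with uniformly negative drift. The criterion applies with $V(x)=\sum_ie^{\eta'x_i}$ for small $\eta'>0$ and a finite set $\mathcal S$. This gives the bound in Case 2.

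\smallskip
\emph{The optimal policy.} Let $V_\alpha$ be the optimal cost with discount factor $\alpha$. The cost and all event maps are nondecreasing in $x$, so value iteration shows that $V_\alpha$ is nondecreasing. From $x+e_i$, where $e_i$ is a unit vector, one may leave the jobs $x$ untouched and apply $\pi_0$ to all other jobs until none of those remain. This is feasible because the schedules are closed under subsets. Hence
\begin{equation}\label{eq:lip}
0\le V_\alpha(x+e_i)-V_\alpha(x)\le C(1+\|x\|_1).
\end{equation}
The discounted Bellman equation at $0^d$ then gives $(1-\alpha)V_\alpha(0^d)\le C$.

As in \cite{Sennott}, let $\alpha\uparrow1$ along a subsequence on which $(1-\alpha)V_\alpha(0^d)\to J$ and $V_\alpha-V_\alpha(0^d)\to v$ pointwise. Then $v\ge0$ satisfies \eqref{eq:lip} and
\begin{equation}\label{eq:acoe}
J+v(x)=c(x)+\min_a\sum_{x'}P_\theta(x'|x,a)\,v(x').
\end{equation}
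A minimizing policy has average cost at most $J$, since $v\ge0$. By the Abelian inequality, no policy has a smaller one. As $v$ is nondecreasing, we can choose a minimizing policy $\pi^*_\theta$ that serves some nonempty queue whenever $x\ne0^d$. It empties the system in $\|x\|_1$ steps with probability at least $C^{-\|x\|_1}$.

The choice can be made measurable. Indeed, along a fixed sequence of discount factors, the pairs above are Borel functions of $\theta$ with values in a compact metric space, so a limit point can be selected measurably. Ties between actions are broken in a fixed order.

Iterating \eqref{eq:acoe} for $\lfloor\|x\|_1/2\rfloor$ steps gives $v(x)\ge\|x\|_1^2/C-C$. With \eqref{eq:lip}, it follows that $f=\sqrt{1+v}$ is within constant factors of $1+\|x\|_1$ and has bounded increments. By concavity of the square root, under $\pi^*_\theta$,
\[
Pf(x)-f(x)\le\frac{J-c(x)}{2f(x)}\le-\frac1C
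\]
outside a fixed finite set. The criterion therefore applies with $V=e^{\eta'f}$ for small $\eta'>0$, uniformly in $\theta$. This proves the remaining part of Assumption~\ref{as:stab}, and Theorem~\ref{thm:main} with $r=1$ gives the regret bound.
\end{proof}

\end{document}
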